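# Asymptotically Optimal Adaptive Penalties in Linear Mixed-Effects Models with Small Covariance Leverage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Shen and Mumford (2012) proposed choosing the penalty of an information criterion for linear mixed-effects models by data perturbation, and stated its asymptotic optimality under integrability and loss–risk hypotheses. The integrability hypothesis fails already in orthogonal subset selection, where their procedure becomes AIC as the perturbation vanishes. We construct a different, randomized estimator of the generalized degrees of freedom and prove a finite-sample Kullback–Leibler oracle inequality with leading constant one. The benchmark is the best penalty for the observed sample. The fixed-effects design is arbitrary, the covariance is unknown, and the candidates may be exponentially many and all incorrect. We assume Gaussian responses, polynomial bounds on the true mean and the parametrizations, at most polynomially many choices per parameter, known bounds on covariance eigenvalues, and small covariance leverage.

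Consider $N$ observations in $m$ clusters with a common covariance design, bounded eigenvalues and no redundant parameters. Let $R_0$ be the best trade-off between approximation error and model size. Asymptotic optimality then holds if $R_0\gg\log^{12}N$ and both $R_0$ and the largest model size are $o(m/\log^3N)$. No procedure is optimal in general when $R_0$ is bounded, or when these two quantities are of order $m$.

**Keywords**

Adaptive penalty; covariance selection; data perturbation; generalized degrees of freedom; oracle inequality

## 1 Introduction

Linear mixed-effects models (LMMs) (Laird and Ware 1982) describe correlated responses through fixed effects, random effects and an error covariance. Each component must be chosen, so the list of candidates is usually very long; see Müller, Scealy and Welsh (2013). An information criterion chooses the model $M$ that minimizes

$$-\log p(Y\mid\hat\xi_M)+\lambda k_M,\tag{1}$$

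where $\hat\xi_M$ is the maximum likelihood fit and $k_M$ is the number of parameters. The best $\lambda$ depends on the unknown truth. Shen and Ye (2002) and Shen and Huang (2006) therefore estimated it through the generalized degrees of freedom (GDF) of Ye (1998).

Zhang, Shen and Mumford (2012), henceforth ZSM, carried this approach to LMMs. Their Theorem 2 asserts that the estimated penalty is asymptotically as good as the best one. It gives no rate, and it assumes properties of the procedure itself: integrability of the GDF estimator uniformly in the perturbation size and, for the statement about losses, uniform equivalence of loss and risk. Its loss also includes an additive term, generally of the order of the sample size, which can mask differences between procedures.

Results with verifiable hypotheses cover other situations. The efficiency theorems of Li (1987), Arlot and Massart (2009) and Tibshirani and Rosset (2019) limit the richness of the candidate family. For exponentially large families, Birgé and Massart (2001) obtain oracle inequalities up to constant or logarithmic factors; Arlot (2019) surveys the partial results on calibrating the penalty there. Bellec and Zhang (2021) obtain leading constant one for Lipschitz estimators of a Gaussian mean, but the fits selected by (1) are discontinuous. The randomized risk estimators of Tian (2020) and Oliveira, Lei and Tibshirani (2021) allow discontinuity, and are unbiased for the risk at an inflated noise level when the covariance is known. For LMMs, Zhang, Zou and Liang (2014) prove optimality of model averaging under squared loss.

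This article keeps the selection rule of ZSM and replaces their GDF estimator. Under Conditions (C1)–(C3) of Section 3.2, which concern size, conditioning and covariance leverage, we prove an oracle inequality for the actual Kullback–Leibler (KL) divergence. The number of available covariates and random effects enters only through logarithms. With a nonredundancy condition and two growth conditions, we obtain optimality in both loss and risk, with no integrability or loss–risk hypothesis. This includes problems in which the loss comes mainly from selecting the covariance. We also exhibit an obstruction specific to mixed models: fixed and random effects can imitate each other, so optimal selection can be impossible when model sizes are comparable with the number of clusters.

Section 2 sets up the problem. Section 3 gives the estimator and the theorems. Section 4 examines the conditions through examples, and Section 5 is a discussion. Proofs are collected in the Appendix.

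## 2 Loss Estimation and Adaptive Model Selection

### 2.1 Kullback–Leibler loss and generalized degrees of freedom

Stack the responses as $Y\sim N(\mu,\Sigma)$ in $\mathbb R^N$, and write $\xi=(\mu,\Sigma)$ and $\Omega=\Sigma^{-1}$. A candidate $M$ consists of the points $f=(\mu_f,\Sigma_f)$ with

$$\mu_f\in\mathcal X_M,\qquad \Sigma_f=\Sigma_M(\vartheta),\quad\vartheta\in\Theta_M\subset\mathbb R^{q_M}.$$

Here $\mathcal X_M$ is the column space of the fixed-effects design, $p_M$ is its dimension, and $k_M=p_M+q_M$. For clustered data, $\Sigma_M(\vartheta)$ has diagonal blocks $Z_i\Psi Z_i^\top+\sigma^2\Lambda_i$, but block structure is not required. No candidate need contain $\xi$. Put $\Omega_f=\Sigma_f^{-1}$ and $\bar k=\max_Mk_M$.

The KL loss is

$$L(f)=\tfrac12\left\{(\mu_f-\mu)^\top\Omega_f(\mu_f-\mu)+\operatorname{tr}(\Omega_f\Sigma)-N-\log|\Omega_f\Sigma|\right\}.\tag{2}$$

ZSM use $\mathcal L=L+(N+\log|\Sigma|)/2$. When $\Sigma\succeq I$, optimality for $L$ implies optimality for $\mathcal L$. The GDF of a fit $\hat f$ is the expectation of its optimism, $\mathcal L(\hat f)+\log p(Y\mid\hat f)$. We will estimate the optimism itself, up to a term common to all fits.

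### 2.2 Adaptive model selection

Let $\hat M(\lambda)$ minimize (1), with ties broken in a fixed order. Write $\hat\xi_\lambda$ for its fit, chosen measurably. The *path* $\mathcal F(Y)=\{\hat\xi_\lambda:\lambda>0\}$ has at most one fit of each size. Given an estimate $\hat{\mathcal G}$ of the optimism, the adaptive penalty $\hat\lambda$ minimizes

$$\hat L(\hat\xi_\lambda)=-\log p(Y\mid\hat\xi_\lambda)+\hat{\mathcal G}(\hat\xi_\lambda).\tag{3}$$

Our benchmark, and our deterministic measure of difficulty, are

$$L^*=\inf_{\lambda>0}L(\hat\xi_\lambda),\qquad R_0=1+\min_M\Big\{k_M+\min_{f\in M}L(f)\Big\}.$$

We equip pairs $(v,D)$, consisting of a vector and a symmetric matrix, with the Euclidean norm $(\|v\|^2+\|D\|_F^2)^{1/2}$. Distances between parameter points refer to this norm.

## 3 Estimation of Generalized Degrees of Freedom under Unknown Covariance

### 3.1 Estimation through repeated data perturbation

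The estimator has one tuning constant, $\lambda_0$. All auxiliary random variables are drawn independently.

**Step 1 (pilot).** Draw $V=Y+W_0$ with $W_0\sim N(0,I)$. Apply (1) to $V$ with penalty $\lambda_0$, using the likelihoods $N(\mu_f,\Sigma_f+I)$. Call the result $\tilde\xi=(\tilde\mu,\tilde\Sigma)$, and set

$$\theta=(\delta,S)=(\mu-\tilde\mu,\ \Sigma-\tilde\Sigma),\qquad \eta(f)=\big(\Omega_f(\mu_f-\tilde\mu),\ -\Omega_f/2\big).$$

Let $\tilde L$ be (2) with $\tilde\xi$ in place of $\xi$. Up to a term free of $f$,

$$L(f)=\tilde L(f)-\langle\eta(f),\theta\rangle+\tfrac12\delta^\top\Omega_f\delta.\tag{4}$$

The last term will vary little with $f$. To compare the fits on a path, it is thus enough to estimate $\theta$ in the directions

$$\mathcal U(y)=\left\{\frac{\eta(f)-\eta(f')}{\max(1,\|\eta(f)-\eta(f')\|)}:\ f,f'\in\mathcal F(y)\right\}.$$

**Step 2 (perturbation).** Under $\tilde\xi$, the law of $Y$ given $V$ would be $N(\tilde w,\tilde\Gamma)$, where $\tilde\Gamma=(\tilde\Sigma^{-1}+I)^{-1}$ and $\tilde w=\tilde\mu+\tilde\Gamma(V-\tilde\mu)$. For a perturbation size $\tau\in(0,1)$, let $T=\lceil\tau^{-1/3}\rceil$ and $Y^{(0)}=Y$. For $t=1,\dots,T$, draw $W_t\sim N(0,I)$ and put

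$$Y^{(t)}=\tilde w+\sqrt{1-\tau}\,(Y^{(t-1)}-\tilde w)+\sqrt\tau\,\tilde\Gamma^{1/2}W_t,$$

$$\zeta_t=\tilde\Gamma^{-1}(Y^{(t)}-\tilde w)-\tau^{-1/2}\tilde\Gamma^{-1/2}W_t.$$

For $u=(v,D)$, let $\rho_u(y)=v+D(y-\tilde\mu)$. With $\nu=(\lambda_0/\tau)^{1/2}$, define

$$\mathcal C_t=\left\{g:\ \big|\langle u,g\rangle-\rho_u(Y^{(t)})^\top\tilde\Sigma\zeta_t\big|\le\nu\ \text{ for all }u\in\mathcal U(Y^{(t)})\right\}.$$

This is a confidence set for $\theta$. It constrains the directions of the *perturbed* path, which may be quite different from those of the observed path. The next step bridges that gap.

**Step 3 (projection).** Let $\Pi_t$ be the Euclidean projection onto $\mathcal C_t$, or the identity if $\mathcal C_t$ is empty. Put $G_0=0$ and $G_s=\Pi_1\Pi_2\cdots\Pi_s(0)$. Return $G_s$ for an index $s$ drawn uniformly from $\{0,\dots,T-1\}$.

**Step 4 (perturbation size).** Run Steps 2 and 3 with $\tau_j=2^{-j}$ for $1\le j\le\lceil\log_2N\rceil$, obtaining outputs $g^j$ and radii $\nu_j$. Let $\|g\|_*=\max_{u\in\mathcal U(Y)}|\langle u,g\rangle|$, and let $\hat\jmath$ minimize

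$$\max_{i\ge j}\big(\|g^j-g^i\|_*-4\nu_i\big)_++4\nu_j.\tag{5}$$

Finally, use (3) with

$$\hat{\mathcal G}(f)=\log p(Y\mid f)+\tilde L(f)-\langle\eta(f),g^{\hat\jmath}\rangle.$$

The procedure computes $O(N^{1/3})$ paths. Its output is an ordinary maximum likelihood fit to the original data, selected by (1).

Several ingredients are borrowed. Conditioning on $V$ is a form of data fission (Leiner et al. 2021; Dharamshi et al. 2024). The fact that a pilot with error $R$ allows a fraction $R^{-1/2}$ of the information to be regenerated almost undetectably underlies sample amplification (Axelrod et al. 2022). The statistic $\zeta_t$ comes from Tweedie's formula (Efron 2011). The analysis of Step 3 uses a potential argument like that for multicalibration (Hébert-Johnson et al. 2018), and (5) is the rule of Goldenshluger and Lepski (2011).

### 3.2 Oracle inequality and asymptotic optimality

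Fix $A\ge1$, and let $N$ be large in terms of $A$. Throughout, $C$ and $1/c$ denote positive quantities bounded by a constant depending only on $A$ times an absolute power of the number $\kappa$ below. We take $\lambda_0=C_0\log N$, where $C_0$ is a sufficiently large quantity of this kind. The following conditions need only hold after a known invertible linear transformation of $Y$.

**(C1)** *(size)* $\|\mu\|\le N^A$, and at most $N^{Ak}$ candidates have size $k$. Each $\Theta_M$ is a compact subset of $[-N^A,N^A]^{q_M}$ on which $\Sigma_M$ is $N^A$-Lipschitz.

**(C2)** *(conditioning)* The eigenvalues of $\Sigma$ and of all candidate covariance matrices lie in $[1,\kappa]$, for a known $\kappa\le N^A$.

**(C3)** *(covariance leverage)* For some $h\ge1/N$, any two of these matrices satisfy

$$\|\Sigma'-\Sigma''\|_{\rm op}^2\le h\,\|\Sigma'-\Sigma''\|_F^2,$$

and $h(R_0+\bar k)\log N\le c$ for a sufficiently small $c$.

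The procedure uses neither $h$ nor $R_0$. Define

$$\omega=\big\{R_0^{3/4}+hR_0(R_0+\bar k)\big\}\log^2N.$$

Probabilities and expectations include the auxiliary randomization.

**Theorem 1** (KL loss estimation). *Assume (C1)–(C3). There are an event $\mathcal E$ with $P(\mathcal E^c)\le CN^{-7A}$ and a random variable $\Delta$ with $E(\Delta^21_{\mathcal E})\le C\omega$ such that, on $\mathcal E$, for all $f,f'\in\mathcal F(Y)$,*

$$\big|\{\hat L(f)-\hat L(f')\}-\{L(f)-L(f')\}\big|\le\Delta\big\{1+\sqrt{L(f)}+\sqrt{L(f')}\big\}.$$

**Theorem 2** (oracle inequality). *Under (C1)–(C3),*

$$E\Big(\sqrt{L(\hat\xi_{\hat\lambda})}-\sqrt{L^*}\Big)^2\le C\omega.\tag{6}$$

To deduce optimality, we must show that $L^*$ is much larger than $\omega$. This requires that the parameters counted by $k_M$ actually move the distribution.

**(C4)** *(no redundant parameters)* If $k_M\ge R_0/2$, $f\in M$ and $0<r\le\sqrt{k_M}$, then the ball of radius $r$ about $f$ contains at least $e^{k_M/A}$ points of $M$ at mutual distances at least $r/A$.

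**Theorem 3** (asymptotic optimality). *There is an absolute constant $a$ with the following property. Assume (C1)–(C4) with $A$ fixed, and suppose that, as $N\to\infty$,*

$$\frac{\kappa^a\log^{12}N}{R_0}\to0,\qquad \kappa^ah(R_0+\bar k)\log^3N\to0.\tag{7}$$

*Then*

$$\frac{L(\hat\xi_{\hat\lambda})}{\inf_{\lambda>0}L(\hat\xi_\lambda)}\to1\ \text{ in probability},\qquad \frac{E\,L(\hat\xi_{\hat\lambda})}{E\inf_{\lambda>0}L(\hat\xi_\lambda)}\to1.\tag{8}$$

The second denominator is at most $\inf_\lambda E\,L(\hat\xi_\lambda)$, the type of risk benchmark used by ZSM.

## 4 Examples

*Example 1 (verifying the conditions).* Suppose that $m$ clusters share the same $Z_i$ and the same error structure, both under the truth and in every candidate. Then every eigenvalue of $\Sigma'-\Sigma''$ has multiplicity at least $m$, so $h=1/m$ is admissible. This holds for any fixed-effects design and any parametrization, including ARMA errors. For bounded $\kappa$, (7) becomes

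$$R_0\gg\log^{12}N,\qquad R_0+\bar k\ll m/\log^3N.$$

Growing clusters with random effects are covered as long as the resulting $\kappa$ satisfies (7). Replication is not essential. For a single series with moving-average errors of order at most $q$, the Cauchy–Schwarz inequality gives $h=(2q+1)/(N-q)$.

With $A\ge3$, (C4) is automatic for models with $p_M\ge k_M/2$, because a $p$-dimensional ball of radius $r$ contains $2^p$ points at mutual distances at least $r/2$. If instead $q_M>k_M/2$, it suffices that $\Theta_M$ be a box with sides bounded below, on which $\|\Sigma_M(\vartheta)-\Sigma_M(\vartheta')\|_F\asymp\sqrt m\,\|\vartheta-\vartheta'\|$. Indeed, take a subcube with a vertex at $\vartheta$ and side a small multiple of $r/\sqrt{mq_M}$. By the Varshamov–Gilbert bound, it has $e^{q_M/8}$ vertices that differ pairwise in at least $q_M/4$ coordinates. This gives (C4) for a large enough $A$.

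*Example 2 (vanishing perturbation).* This example explains why the GDF estimator was changed. It rests on known facts: small-perturbation estimators converge to a divergence (Ramani, Blu and Unser 2008; Oliveira, Lei and Tibshirani 2021), and the divergence misses the cost of model search (Tibshirani 2015).

Let $\Sigma=I$ be known, and consider all subsets of $p$ orthonormal covariates, with least squares coefficients $z_j$. Then (1) thresholds the $z_j$ at $t=\sqrt{2\lambda}$. ZSM perturb $Y$ to $Y+\tau W$ with $W\sim N(0,I)$. Without Monte Carlo error, integration by parts shows that their estimator is

$$\hat{\mathcal G}_\tau(\lambda)=\sum_j\Big[P(|z_j+\tau W_j|>t\mid z_j)+\frac t\tau\Big\{\varphi\Big(\frac{t-z_j}\tau\Big)+\varphi\Big(\frac{t+z_j}\tau\Big)\Big\}\Big],$$

where $\varphi$ and $\Phi$ denote the standard normal density and distribution function. At $\tau=|t-z_1|$, this is at least $t\varphi(1)/|t-z_1|$, which is not integrable near $z_1=t$. Their integrability hypothesis therefore fails for every $\lambda$.

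Now fix the data and let $\tau\to0$. If $t\ge2\tau$, every summand with $|z_j|>t$ is at least one, since $1-\Phi(x)\le2\varphi(x)$ for $x\ge0$. If $t<2\tau$, every summand is at least $\Phi(|z_j|/\tau-2)$. Thus, almost surely, $\hat{\mathcal G}_\tau(\lambda)\ge k_{\hat M(\lambda)}-o(1)$ uniformly in $\lambda$, while $\hat{\mathcal G}_\tau(1)\to k_{\hat M(1)}$. AIC has a unique minimizer almost surely, so their procedure selects the AIC model for all small $\tau$.

Take $p=\lfloor N^{1/2}\rfloor$. Let $\lfloor N^{1/4}\rfloor$ coefficients equal $\log N$ and the rest be zero. The loss of AIC is of order $N^{1/2}$. The true support lies on the path with probability tending to one, so $L^*=O_p(N^{1/4})$. The KL loss ratio of their limiting procedure diverges, whereas all hypotheses of Theorem 3 hold with $h=1/N$.

*Example 3 (bounded $R_0$).* Let $\Sigma=I$, with one optional covariate whose estimated coefficient is $z\sim N(\beta,1)$, where $\beta=\pm1$. Both fits lie on the path, and their losses are $1/2$ and $(z-\beta)^2/2$. On $\{1/2\le z\le3/2\}$, the better fit is different for the two values of $\beta$, and the wrong choice more than doubles the loss. For any rule, randomized or not, the two error probabilities sum to at least $\int_{1/2}^{3/2}\varphi(z+1)\,dz>0.06$. Hence the first condition in (7) cannot be dropped.

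*Example 4 (fixed or random intercepts).* Take $m$ clusters of size $n\ge2$. Let $H$ be the projection onto the span $\mathcal S$ of the cluster indicators, and let $\mathcal X\perp\mathcal S$ be spanned by $m$ cluster-specific slopes. Consider the two candidates

$$M_1:\ \mu_f\in\mathcal X,\ \Sigma_f=I+7H;\qquad M_2:\ \mu_f\in\mathcal X\oplus\mathcal S,\ \Sigma_f=I.$$

Both lie on the path, since $M_2$ is larger and always has the greater likelihood. By (2) and the law of large numbers, $2L/m$ has the following limits in probability.

| Truth | $M_1$ | $M_2$ |
|---|---|---|
| $\mu=0$, $\Sigma=I+7H$ | $1$ | $16-\log8$ |
| $\mu=b\in\mathcal S$ with $\lVert b\rVert^2/m\to7$, $\Sigma=I$ | $1+\log8$ | $2$ |

Averaging $N(b,I)$ over $b\sim N(0,7H)$ gives exactly the first law, and $\|b\|^2/m\to7$ in probability. Any rule therefore either picks $M_2$ with probability at least $1/2$ under the first truth, or picks $M_1$ with probability at least $1/2-o(1)$ under some truth of the second kind. In either case, its loss exceeds $\tfrac32L^*$ with probability at least $1/2-o(1)$.

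Here (C1), (C2) and (C4) hold, $h=1/m$, and $R_0\asymp\bar k\asymp m$. The smallness of $h(R_0+\bar k)$ thus cannot be replaced by boundedness, for any procedure. Since $n$ may be any power of $m$, the barrier is set by the number of clusters and not by the number of observations.

## 5 Discussion

Under (C1)–(C4) and (7), a data-driven penalty matches the best penalty for the observed sample, in the joint selection of fixed effects, random effects and covariance structure. For bounded $\kappa$, Examples 3 and 4 show that the two requirements in (7) are sharp up to logarithmic factors.

Our conditions replace those of ZSM and are not logical consequences of them. We prove nothing about their estimator at a fixed perturbation size. We do not claim that the exponent $3/4$ or the powers of $\kappa$ and $\log N$ are optimal. The constants are conservative, and the numerical performance of the procedure has not been studied.

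## Appendix

We begin with three tools. Put $\ell=8A\log N$ and $d(f)=\|f-\xi\|$. Note that (C3) gives $\bar k+1\le N$.

**Gaussian inequalities.** Let $z$ be standard normal, $v$ a vector, $D$ a square matrix, and $x>0$. Each of the following holds with probability at least $1-2e^{-x}$:

$$|v^\top z+z^\top Dz-\operatorname{tr}D|\le2\sqrt x\,(\|v\|+\|D\|_F)+2x\|D\|_{\rm op},\tag{9}$$

$$\big|\|v+Dz\|-(\|v\|^2+\|D\|_F^2)^{1/2}\big|\le(1+\sqrt{2x})\|D\|_{\rm op}.\tag{10}$$

Inequality (9) is a Chernoff bound: after symmetrizing and diagonalizing $D$, the cumulant generating function is at most $t^2(\|v\|^2+2\|D\|_F^2)/\{2(1-2|t|\|D\|_{\rm op})\}$. Inequality (10) follows from Gaussian concentration and the Poincaré inequality. We also use Sudakov's inequality: if $v_1,\dots,v_n$ have mutual distances at least $r$, then $E\max_iv_i^\top z\ge cr\sqrt{\log n}$. See Boucheron, Lugosi and Massart (2013).

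**Norms.** By (C2), formula (2), and the identity $\Omega_f-\Omega_{f'}=\Omega_f(\Sigma_{f'}-\Sigma_f)\Omega_{f'}$,

$$c\,d(f)^2\le L(f)\le C\,d(f)^2,\qquad \kappa^{-2}\|\Sigma_f-\Sigma_{f'}\|\le\|\Omega_f-\Omega_{f'}\|\le\|\Sigma_f-\Sigma_{f'}\|.\tag{11}$$

The second statement holds in both matrix norms.

**Nets.** Both $\|Y\|$ and $\|V\|$ are at most $N^{3A}$, except with probability $e^{-2\ell}$. A mean fitted to $y$ is a generalized least squares projection, so its norm is at most $\sqrt\kappa\,\|y\|$. Let $\Xi_k$ be the set of points of size-$k$ candidates with $\|\mu_f\|\le N^{4A}$, and let $\Xi=\bigcup_k\Xi_k$. Then $\Xi$ contains all fits to data of norm at most $N^{3A}$.

By (C1) and a volume argument, for every $B$ the set $\Xi_k$ has an $N^{-B}$-net of at most $N^{B'k}$ points, where $B'\ge1$ depends on $A$ and $B$. For data of norm at most $N^{3A}$, all functions that we bound uniformly below are Lipschitz on $\Xi$ or $\Xi^3$, with constant at most a power of $N$ depending only on $A$. We fix $B$ so that passing to the net changes each of them by at most one.

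Given $V$, the true law of $Y$ is $N(w,\Gamma)$, where $\Gamma=(\Omega+I)^{-1}=I-(\Sigma+I)^{-1}$ and $w=\mu+\Gamma(V-\mu)$.

### Lemma 1

*Under (C1)–(C3), there are a number $R=CR_0\log N\ge\log N$ and an event $\mathcal E_0$, determined by $V$, such that $P(\mathcal E_0^c)\le Ce^{-\ell}$ and, on $\mathcal E_0$,*

$$\tilde\xi\in\Xi,\qquad\|\theta\|^2\le R,\qquad\|w-\tilde w\|^2\le R,\qquad\|\Gamma-\tilde\Gamma\|_F^2\le R.$$

### Proof of Lemma 1

With $z=\Sigma^{-1/2}(Y-\mu)$, the log-likelihood ratio of $f$ to $\xi$ is

$$\mathrm{LR}(f)=-L(f)+Q_f(z),\qquad Q_f(z)=v_f^\top z+z^\top D_fz-\operatorname{tr}D_f,\tag{12}$$

where $v_f=\Sigma^{1/2}\Omega_f(\mu_f-\mu)$ and $D_f=\frac12\Sigma^{1/2}(\Omega-\Omega_f)\Sigma^{1/2}$. By (11) and (C3),

$$\|v_f\|+\|D_f\|_F\le Cd(f),\qquad \|D_f\|_{\rm op}\le C\sqrt h\,d(f).$$

Apply (9) on the net of $\Xi_k$ with $x=(B'+1)k\log N+\ell$, noting that $hx\le1$. Except with probability $Ce^{-\ell}$,

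$$|\mathrm{LR}(f)+L(f)|\le C\big\{d(f)\sqrt{(k+1)\log N}+1\big\}\quad\text{for all $k$ and all }f\in\Xi_k.\tag{13}$$

Adding $I$ to all covariances leaves their differences unchanged, so the same argument applies to $V$. Its log-likelihood ratio therefore satisfies, for $f\in\Xi_k$,

$$-Cd(f)^2-C(k+1)\log N\le\mathrm{LR}^V(f)\le-c\,d(f)^2+C(k+1)\log N.$$

Compare the pilot, of size $\tilde k$, with a point attaining $R_0$. That point lies in $\Xi$, because its mean is a projection of $\mu$. We obtain

$$c\|\theta\|^2\le C(\tilde k+1)\log N-\lambda_0\tilde k+CR_0\log N+\lambda_0R_0.$$

For $C_0$ large, this gives $\|\theta\|^2\le CR_0\log N$.

Next, $\|\Gamma-\tilde\Gamma\|\le\|S\|$ in both norms, and

$$w-\tilde w=(I-\tilde\Gamma)\delta+(\Gamma-\tilde\Gamma)(V-\mu).$$

Apply (10) at the same levels $x$, with each net point in the role of the pilot. Since $hx\le1$, the last term has norm at most $C(\|S\|_F+1)$, except with probability $Ce^{-\ell}$. ∎

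From now on, $c$ in (C3) is so small that $hR\le1$ and

$$x^*:=(400R)^{3/4}+hR\,(R/\log N+\bar k)\le N.$$

### Lemma 2

*Assume (C1)–(C3) and $1/\tau\ge x^*$. Let $\mathcal A$ be the event that $\theta\in\mathcal C_t$ for all $t\le T$. Then $P(\mathcal E_0\cap\mathcal A^c)\le CTe^{-\ell}$. On $\mathcal E_0$, the conditional laws of $Y^{(1)}$ and $Y$ given $V$ are within $2\tau\sqrt R$ in total variation.*

### Proof of Lemma 2

The constants in this proof do not depend on $C_0$.

*The perturbed laws.* Given $V$, the vector $Y^{(t)}$ has law $P_t=N(w_t,\Gamma_t)$, where

$$w_t=\tilde w+(1-\tau)^{t/2}(w-\tilde w),\qquad\Gamma_t=\tilde\Gamma+(1-\tau)^t(\Gamma-\tilde\Gamma).$$

All these covariances have eigenvalues in $[1/2,1]$. On $\mathcal E_0$, both $\|w_t-w\|$ and $\|\Gamma_t-\Gamma\|_F$ are at most

$$t\tau\sqrt R\le2\tau^{2/3}\sqrt R\le1/10.$$

For symmetric $K$ with $\|K\|_{\rm op}<1$, the chi-squared divergence of $N(b,I+K)$ from $N(0,I)$ equals $|I-K^2|^{-1/2}\exp\{b^\top(I-K)^{-1}b\}-1$. Hence

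$$\chi^2(P_t\|P_0)\le5t^2\tau^2R\le1.\tag{14}$$

The case $t=1$ gives the total variation bound.

*The conditional law of $\zeta_t$.* Given $V$, we have $\operatorname{cov}(W_t,Y^{(t)})=\sqrt\tau\,\tilde\Gamma^{1/2}$. Given $V$ and $Y^{(t)}=y$, the vector $\zeta_t$ is therefore Gaussian, with covariance at most $2I/\tau$ and mean

$$\psi_t(y)=\tilde\Gamma^{-1}(y-\tilde w)-\Gamma_t^{-1}(y-w_t).$$

Define $\psi_0$ by the same formula. Then

$$\psi_t(y)-\psi_0(y)=(\Gamma^{-1}-\Gamma_t^{-1})(y-w_t)+\Gamma^{-1}(w_t-w).$$

By (10), on $\mathcal E_0$ and except with conditional probability $2e^{-\ell}$,

$$\|\psi_t(Y^{(t)})-\psi_0(Y^{(t)})\|\le C\sqrt\ell.\tag{15}$$

We have $\Gamma^{-1}(y-w)=\Omega(y-\mu)+y-V$, and likewise for the pilot. The terms $y-V$ cancel in $\psi_0$. With $\varepsilon=y-\mu$, this leaves

$$\tilde\Sigma\psi_0(y)=\delta+S\Omega\varepsilon.$$

Consequently, for $u=(v,D)$,

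$$\rho_u(y)^\top\tilde\Sigma\psi_0(y)-\langle u,\theta\rangle=\delta^\top D\delta+\{\Omega S(v+D\delta)+D\delta\}^\top\varepsilon+\{\varepsilon^\top DS\Omega\varepsilon-\operatorname{tr}(DS)\}.\tag{16}$$

*A uniform bound on (16).* Fix a deterministic triple $(\tilde\xi,f,f')\in\Xi^3$ with $d(\tilde\xi)^2\le2R$, and let $u$ be the associated direction. Then $\|u\|\le1$, $\|D\|_{\rm op}\le\kappa^2\sqrt h$ and $\|S\|_{\rm op}\le\sqrt{2hR}$. Since $hR\le1$,

$$|\delta^\top D\delta|\le C\sqrt h\,R,\qquad\|\Omega S(v+D\delta)+D\delta\|+\|DS\Omega\|_F\le C\sqrt{hR},\qquad\|DS\Omega\|_{\rm op}\le Ch\sqrt R.$$

Under the marginal law $\varepsilon\sim N(0,\Sigma)$, the last term of (16) is centered. Apply (9) and (10) to all such triples of net points, with $x=3B'(\bar k+1)\log N+2\ell$. Again $hx\le1$.

We obtain a deterministic set $\mathcal B$ with $P(Y\in\mathcal B)\le Ce^{-2\ell}$ and the following property. For every $y\notin\mathcal B$ we have $\|y\|\le N^{3A}$ and, for every triple in $\Xi^3$ with $d(\tilde\xi)^2\le R$,

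$$\|\rho_u(y)\|\le C,\qquad\big|\rho_u(y)^\top\tilde\Sigma\psi_0(y)-\langle u,\theta\rangle\big|\le C\big\{\sqrt{hR(R+x)}+1\big\}\le C\sqrt{\ell/\tau}.\tag{17}$$

The last inequality uses $1/\tau\ge x^*$. Being uniform, (17) applies to the random pilot on $\mathcal E_0$ and to every $u\in\mathcal U(y)$. By (14) and the Cauchy–Schwarz and Jensen inequalities,

$$P(\mathcal E_0,\ Y^{(t)}\in\mathcal B)\le E\sqrt{2P_0(\mathcal B)}\le\sqrt{2P(Y\in\mathcal B)}\le Ce^{-\ell}.$$

*Conclusion.* Condition on $V$, within $\mathcal E_0$, and on $Y^{(t)}=y\notin\mathcal B$. The set $\mathcal U(y)$ is now fixed and has at most $N^2$ elements. Each variable $\rho_u(y)^\top\tilde\Sigma\{\zeta_t-\psi_t(y)\}$ is centered normal with variance at most $C/\tau$. All of them are bounded by $C\sqrt{\ell/\tau}$, except with probability $e^{-\ell}$. Together with (15) and (17), this gives $\theta\in\mathcal C_t$ when $C_0$ is large. A union bound over $t$ finishes the proof. ∎

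### Lemma 3

*Under the assumptions of Lemma 2, the output $g$ of Step 3 satisfies*

$$E\big[(\|g-\theta\|_*-2\nu)_+^2\,1_{\mathcal E_0\cap\mathcal A}\big]\le R\tau^{1/3}+2\tau R^{3/2}+CRTe^{-\ell}.$$

### Proof of Lemma 3

Condition on $V$, within $\mathcal E_0$. Define

$$F(g)=\min\{R,\|g-\theta\|^2\},\qquad J(y,g)=\min\Big\{R,\ \Big(\max_{u\in\mathcal U(y)}|\langle u,g-\theta\rangle|-2\nu\Big)_+^2\Big\}.$$

Since $\|u\|\le1$, we have $0\le F-J\le R$.

Fix $1\le s\le T$ and put $G'=\Pi_2\cdots\Pi_s(0)$, with $G'=0$ if $s=1$. Thus $G_s=\Pi_1G'$. On $\mathcal A$, every projection is onto a closed convex set containing $\theta$. Therefore $\|G'-\theta\|^2\le\|\theta\|^2\le R$ and

$$\|G_s-\theta\|^2\le\|G'-\theta\|^2-\|G_s-G'\|^2.$$

Both $G_s$ and $\theta$ belong to $\mathcal C_1$, so $|\langle u,G_s-\theta\rangle|\le2\nu$ for all $u\in\mathcal U(Y^{(1)})$. Hence $\|G_s-G'\|^2\ge J(Y^{(1)},G')$ on $\mathcal A$. It follows that, everywhere,

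$$F(G_s)\le F(G')-J(Y^{(1)},G')+R\,1_{\mathcal A^c}.$$

The construction is time-homogeneous: $G'$ is produced from $Y^{(1)}$ by the same Markov kernel that produces $G_{s-1}$ from $Y$. By Lemma 2, the laws of $(Y^{(1)},G')$ and $(Y,G_{s-1})$ are within $2\tau\sqrt R$ in total variation. Thus, conditionally on $V$,

$$E\,F(G_s)\le E\,F(G_{s-1})-E\,J(Y,G_{s-1})+2\tau R^{3/2}+R\,P(\mathcal A^c).$$

Sum over $s=1,\dots,T$ and divide by $T$. Since $F(G_0)\le R$,

$$E\,J(Y,g)\le R/T+2\tau R^{3/2}+R\,P(\mathcal A^c).$$

On $\mathcal A$, the truncation in $J(Y,g)$ is inactive. Integrating over $\mathcal E_0$ and using Lemma 2 gives the claim. ∎

### Proof of Theorem 1

Let $j^*$ be the least $j$ with $2^j\ge x^*$. It lies in the grid of Step 4, and $\nu_{j^*}^2\le2\lambda_0x^*\le C\omega$. Let $\mathcal E$ be the intersection of $\mathcal E_0$ with the events $\mathcal A$ of all runs $j\ge j^*$. These runs have $O(N^{1/3})$ steps in total, so $P(\mathcal E^c)\le CN^{-7A}$.

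Put $U=\max_{j\ge j^*}(\|g^j-\theta\|_*-2\nu_j)_+$. Summing the bounds of Lemma 3 over $j\ge j^*$ gives $E(U^21_{\mathcal E})\le CR^{3/4}$.

For $i\ge j^*$, we have $\|g^{j^*}-g^i\|_*\le4\nu_i+2U$. The minimum of (5) is therefore at most $2U+4\nu_{j^*}$. There are two cases.

- If $\hat\jmath\le j^*$, then $\|g^{\hat\jmath}-g^{j^*}\|_*\le2U+8\nu_{j^*}$.
- If $\hat\jmath>j^*$, then $4\nu_{\hat\jmath}\le2U+4\nu_{j^*}$.

In both cases,

$$\|g^{\hat\jmath}-\theta\|_*\le3U+10\nu_{j^*}.$$

By (4), (11) and (C3), the error in the theorem is at most

$$\|g^{\hat\jmath}-\theta\|_*\max\{1,\|\eta(f)-\eta(f')\|\}+\sqrt h\,R\,\{d(f)+d(f')\}.$$

The vector part of $\eta(f)-\eta(\xi)$ is $\Omega_f(\mu_f-\mu)+(\Omega_f-\Omega)\delta$, whose norm is at most $(1+\sqrt{hR})\,d(f)$. Hence $\|\eta(f)-\eta(f')\|\le3\{d(f)+d(f')\}$. By (11), we may take $\Delta=C(U+\nu_{j^*}+\sqrt h\,R)$. Since $hR^2\le C\omega$, the theorem follows. ∎

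### Proof of Theorem 2

Write $L=L(\hat\xi_{\hat\lambda})$. Because $\hat\lambda$ minimizes (3), Theorem 1 gives $L-L^*\le\Delta(1+2\sqrt L)$ on $\mathcal E$. Treating $L\ge1$ and $L<1$ separately, we obtain $\sqrt L-\sqrt{L^*}\le3\Delta+1$ there.

Every fit has loss at most $\kappa\|Y\|^2+\|\mu\|^2+N\kappa$, so $EL^2\le CN^{6A}$. By the Cauchy–Schwarz inequality, $E(L1_{\mathcal E^c})\le C$. As $\omega\ge1$, (6) follows. ∎

The last lemma shows that maximum likelihood must overfit. Its central step is a Sudakov bound for quadratic forms, in the spirit of Talagrand (1992), which we prove directly.

### Lemma 4

*Under the assumptions of Theorem 3, $P(L^*\ge cR_0/\log N)\to1$.*

### Proof of Lemma 4

A fit of size $k<R_0/2$ has loss at least $R_0/2-1$, by the definition of $R_0$. Fix $k\ge R_0/2$. For $a$ large enough, (7) makes $k/\ell$ and $1/(hk)$ eventually exceed each quantity $C$ below. Let

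$$\mathcal K=\{f\in\Xi_k:\ d(f)^2\le\epsilon k/\log N\},$$

where $\epsilon\in(0,1)$ will be a sufficiently small quantity of type $c$. A path fit of size $k$ maximizes the likelihood over all size-$k$ candidates. It therefore suffices to show that no such maximizer lies in $\mathcal K$, except with probability $Ce^{-\ell}$. The lemma then follows from (11) and a union bound over $k\le N$.

Assume that $\mathcal K$ is nonempty. By (13),

$$\sup_{f\in\mathcal K}\mathrm{LR}(f)\le C(\epsilon^{1/2}k+1).\tag{18}$$

Apply (C4) at a fixed point of $\mathcal K$ with $r=\epsilon^{1/4}\sqrt k$. This gives a deterministic set $\mathcal P$ of $\lceil e^{k/A}\rceil$ points of a size-$k$ candidate, with $d(f)\le2r$ and mutual distances at least $r/A$.

In the notation of (12),

$$\Sigma^{-1/2}(v_f-v_{f'})=\Omega_f(\mu_f-\mu_{f'})+(\Omega_f-\Omega_{f'})(\mu_{f'}-\mu).$$

The last term has norm at most $2r\sqrt h\,\|\Sigma_f-\Sigma_{f'}\|_F\le2\|\Sigma_f-\Sigma_{f'}\|_F$. With (11), this shows that, for distinct $f,f'\in\mathcal P$,

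$$\|v_f-v_{f'}\|+\|D_f-D_{f'}\|_F\ge cr,\qquad\|D_f-D_{f'}\|_{\rm op}\le C\sqrt h\,\|D_f-D_{f'}\|_F.\tag{19}$$

Write $z=\alpha z_1+\gamma z_2$, where $z_1,z_2$ are independent standard normal vectors, $0<\gamma\le1/2$ and $\alpha=\sqrt{1-\gamma^2}$. With $b_f=v_f+2\alpha D_fz_1$,

$$Q_f(z)=\big[\alpha v_f^\top z_1+\alpha^2(z_1^\top D_fz_1-\operatorname{tr}D_f)\big]+\gamma\,b_f^\top z_2+\gamma^2(z_2^\top D_fz_2-\operatorname{tr}D_f).$$

The following four statements hold together, except with probability $Ce^{-\ell}$. Their constants do not depend on $\gamma$ or $\epsilon$.

1. The bracket is at least $-Cr\sqrt\ell$ on a subset $\mathcal P'$, determined by $z_1$, that contains at least half of $\mathcal P$. This follows from (9) with $x=\ell$ and Markov's inequality for the number of exceptions.
2. On $\mathcal P$, we have $\|b_f\|\le Cr$, and $\|b_f-b_{f'}\|\ge cr$ for $f\ne f'$. This follows from (10) with $x=3k$, (19), the smallness of $hk$, and a union bound.
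3. We have $\max_{f\in\mathcal P'}b_f^\top z_2\ge cr\sqrt k-Cr\sqrt\ell$. This follows from Sudakov's inequality and Gaussian concentration, conditionally on a $z_1$ that satisfies the first two statements.
4. On $\mathcal P$, we have $|z_2^\top D_fz_2-\operatorname{tr}D_f|\le Cr\sqrt k$. This follows from (9) with $x=3k$ and a union bound.

Consequently,

$$\max_{f\in\mathcal P}Q_f(z)\ge(c\gamma-C\gamma^2)r\sqrt k-Cr\sqrt\ell.$$

Choose $\gamma$ small. As $k/\ell$ is large, the right side is at least $cr\sqrt k$, with a new $c$. Since $L(f)\le Cr^2$ on $\mathcal P$,

$$\max_{f\in\mathcal P}\mathrm{LR}(f)\ge c\,\epsilon^{1/4}k-C\epsilon^{1/2}k.$$

For small $\epsilon$ and large $k$, this exceeds the bound (18). ∎

### Proof of Theorem 3

For $a$ large enough, (7) gives

$$\frac{C\omega}{cR_0/\log N}\le C\big\{R_0^{-1/4}+h(R_0+\bar k)\big\}\log^3N\to0.$$

By Lemma 4, $C\omega/L^*\to0$ in probability and $C\omega/EL^*\to0$. Theorem 2 and Markov's inequality now give the first limit in (8). Theorem 2 and Minkowski's inequality give

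$$\sqrt{EL^*}\le\sqrt{E\,L(\hat\xi_{\hat\lambda})}\le\sqrt{EL^*}+\sqrt{C\omega},$$

which proves the second. ∎

## References

Arlot S. Minimal penalties and the slope heuristics: a survey. 2019. arXiv:1901.07277.

Arlot S, Massart P. Data-driven calibration of penalties for least-squares regression. Journal of Machine Learning Research. 2009; 10:245–279.

Axelrod B, Garg S, Han Y, Sharan V, Valiant G. On the statistical complexity of sample amplification. 2022. arXiv:2201.04315.

Bellec PC, Zhang CH. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. Annals of Statistics. 2021; 49:1864–1903.

Birgé L, Massart P. Gaussian model selection. Journal of the European Mathematical Society. 2001; 3:203–268.

Boucheron S, Lugosi G, Massart P. Concentration Inequalities. Oxford University Press; 2013.

Dharamshi A, Neufeld A, Gao LL, Bien J, Witten D. Decomposing Gaussians with unknown covariance. 2024. arXiv preprint.

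Efron B. Tweedie's formula and selection bias. Journal of the American Statistical Association. 2011; 106:1602–1614.

Goldenshluger A, Lepski O. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. Annals of Statistics. 2011; 39:1608–1632.

Hébert-Johnson Ú, Kim MP, Reingold O, Rothblum GN. Multicalibration: calibration for the (computationally-identifiable) masses. International Conference on Machine Learning; 2018.

Laird NM, Ware JH. Random-effects models for longitudinal data. Biometrics. 1982; 38:963–974.

Leiner J, Duan B, Wasserman L, Ramdas A. Data fission: splitting a single data point. 2021. arXiv:2112.11079.

Li KC. Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. Annals of Statistics. 1987; 15:958–975.

Müller S, Scealy JL, Welsh AH. Model selection in linear mixed models. Statistical Science. 2013; 28:135–167.

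Oliveira NL, Lei J, Tibshirani RJ. Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. 2021. arXiv:2111.09447.

Ramani S, Blu T, Unser M. Monte-Carlo SURE: a black-box optimization of regularization parameters for general denoising algorithms. IEEE Transactions on Image Processing. 2008; 17:1540–1554.

Shen X, Huang HC. Optimal model assessment, selection, and combination. Journal of the American Statistical Association. 2006; 101:554–568.

Shen X, Ye J. Adaptive model selection. Journal of the American Statistical Association. 2002; 97:210–221.

Talagrand M. Sudakov-type minoration for Gaussian chaos processes. Israel Journal of Mathematics. 1992; 79:207–224.

Tian X. Prediction error after model search. Annals of Statistics. 2020; 48:763–784.

Tibshirani RJ. Degrees of freedom and model search. Statistica Sinica. 2015; 25:1265–1296.

Tibshirani RJ, Rosset S. Excess optimism: how biased is the apparent error of an estimator tuned by SURE? Journal of the American Statistical Association. 2019; 114:697–712.

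Ye J. On measuring and correcting the effects of data mining and model selection. Journal of the American Statistical Association. 1998; 93:120–131.

Zhang B, Shen X, Mumford SL. Generalized degrees of freedom and adaptive model selection in linear mixed-effects models. Computational Statistics and Data Analysis. 2012; 56:574–586.

Zhang X, Zou G, Liang H. Model averaging and weight choice in linear mixed-effects models. Biometrika. 2014; 101:205–218.
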